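# No Uniform Bounds for SRPT with Refreshed Job Size Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean response time in the M/G/1 queue when every size estimate is between $\beta$ and $\alpha$ times the truth. Scully, Grosof, and Mitzenmacher showed that if each job is estimated once, then simple variants of Shortest Remaining Processing Time (SRPT) have approximation ratio $O(\alpha/\beta)$, uniformly in the load $\rho$ and the size distribution. We ask whether such bounds survive when waiting jobs are re-estimated with the same accuracy.

They fail for every $\alpha/\beta>1$. We construct two predictors, each covered by the known bounds, and a deterministic, load-dependent timetable for switching between them. Every policy that starts jobs in order of their current estimates, including SRPT with Bounce, then has approximation ratio at least polynomial in $1/(1-\rho)$.

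For SRPT run on estimated remaining sizes, we prove a matching upper bound, assuming a continuous size distribution and estimates that do not anticipate arrivals. Up to absolute constant factors, the worst-case ratio is
$$(1-\rho)^{-(\frac12+o(1))\,\varepsilon/\ln(1/\varepsilon)}\qquad\text{as }\varepsilon=\ln(\alpha/\beta)\to0,$$
uniformly in $\rho$. If only the job in service is re-estimated, even by an adaptive adversary, the ratio is at most $\alpha/\beta$.

## 1 Introduction

SRPT minimizes mean response time in a preemptive single-server queue [8], but it needs exact job sizes. Scully, Grosof, and Mitzenmacher [11] showed that estimates suffice in the M/G/1. In their model, a job of size $s$ arrives with an estimate in $[\beta s,\alpha s]$. They measure a policy by its *approximation ratio*, its mean response time divided by that of SRPT. Their policy *SRPT with Bounce* (SRPT-B) has ratio at most $3.5\alpha/\beta$ ("graceful degradation"), and the ratio tends to 1 as $\alpha,\beta\to1$ ("consistency"). Both guarantees are uniform over loads and size distributions.

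The intuition behind these results is that a policy which only misorders jobs of similar size should lose only a small factor [11, Section 4.1]. If that were the whole explanation, the bounds would also hold when estimates change over time. This case matters because a system may refine a prediction while a job runs [7], or retrain its predictor and rescore the queue.

Appendix D of [11] takes a first step. It considers *SRPT with Continuously Updating Estimates* (SRPT-CUE), which serves the job of least estimated remaining size, and explains how to obtain ratio $\alpha/\beta$ for i.i.d. estimate trajectories. It leaves adversarial updates open, suggesting that the adversary might have to be oblivious to the system state. It also warns that updating waiting jobs can break the $\alpha/\beta$ bound by making the server split its effort between similar jobs. It does not say how large the loss can be.

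We settle both points. An adaptive adversary does no additional harm as long as it updates only the job in service. Updating waiting jobs, however, makes the ratio *unbounded for arbitrarily accurate estimates*. The cause is different from effort splitting. Small errors made at different times compound, until much of the backlog consists of the smallest jobs. We also determine how fast the loss grows with load, including the leading constant in the exponent for small errors.

Section 2 gives the model, Section 3 states the results, and Section 4 explains the ideas behind the proofs.

### 1.1 Related Work

The closest work is [11]. For the effort-splitting effect, it refers to Scully and Harchol-Balter [12], who study scheduling with adversarially perturbed job ages. Wierman and Nuyens [14] bound the performance of $\epsilon$-SMART policies, which allow inexact sizes. That class requires a job once served ahead of another to keep its priority, which excludes the reorderings we study. Mitzenmacher and Shahout [7] survey queueing with predictions.

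For adversarial arrival sequences, Azar, Leonardi, and Touitou [1, 2] give competitive algorithms and an $\Omega(\alpha/\beta)$ lower bound. Gupta et al. [5] obtain the optimal order even when a job's estimate is revealed partway through its service. In these works each job receives one estimate, and the optimal ratio is bounded in terms of the accuracy and timing of that estimate. We know of no earlier M/G/1 lower bound that grows with load for policies that always serve a nearly shortest job.

Our upper bounds use the work integral of Scully, Grosof, and Harchol-Balter [10] and the standard method of quadratic potential functions [4]. Our lower bound resembles Parrondo's paradox [6], in which alternating between two games creates a drift that neither has alone.

## 2 Model and Preliminaries

Jobs arrive as a Poisson process of rate $\lambda$ to a unit-speed preemptive server. Their sizes are i.i.d. copies of a random variable $S$ with a density, and $\rho=\lambda\mathbf E[S]<1$. We fix $\alpha>\beta>0$ and write
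$$\mu=\frac\alpha\beta,\qquad \varepsilon=\ln\mu,\qquad L=\ln\frac1{1-\rho},\qquad \sigma(r)=1-\lambda\mathbf E[S\,\mathbf 1(S\le r)].$$

Time-varying estimates need not admit a steady state, so we use time averages. The system starts empty. For a process $Y$ and a horizon $\tau$, let $\langle Y\rangle=\frac1\tau\int_0^\tau\mathbf E[Y(t)]\,dt$. Following Little's law, we define mean response time as
$$\mathbf E[T]=\frac1\lambda\limsup_{\tau\to\infty}\,\langle N\rangle,$$
where $N$ is the number of jobs present. Our lower bounds also hold with $\liminf$.

We prove lower bounds in a restricted model of refreshing.

**Definition 2.1.** In the *two-predictor model*, jobs carry i.i.d. triples $(S,Z^0,Z^1)$. Each pair $(S,Z^k)$ has a joint density, and $Z^k\in[\beta S,\alpha S]$. A *timetable* is a deterministic, periodic, piecewise constant function $k(t)\in\{0,1\}$. A job's *current estimate* at time $t$ is $Z^{k(t)}$.

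With a constant timetable, this is exactly the model of [11].

**Definition 2.2.** A policy is *estimate-respecting* if it never gives a job its first service while a job with a smaller current estimate is present.

The estimate-based policies of [11] serve the job of least rank. A job with size $s$, estimate $z$, and attained service $a$ has the following rank.

| SRPT-E | PSJF-E | SRPT-B | SRPT-SE |
|---|---|---|---|
| $z-a$ | $z$ | $\min\{\lvert z-a\rvert,z\}$ | $\frac zs(s-a)$ |

Each rank equals $z$ at $a=0$ and never exceeds $z$. Every such policy, run on current estimates, is estimate-respecting. This includes any other shape of bounce capped at $z$.

We prove upper bounds in a more permissive model.

**Definition 2.3.** In the *adversarial model*, a job of remaining size $x$ always has an estimated remaining size in $[\beta x,\alpha x]$. An adversary sets the estimates and breaks ties. It sees the whole past, including true sizes, but not future arrivals. SRPT-CUE serves a job of least estimate. We assume that it serves one job at a time and switches jobs finitely often in bounded time. The adversary makes *in-service updates* if it changes only the estimate of the job in service.

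SRPT-SE in the two-predictor model is a special case of SRPT-CUE.

## 3 Description of Main Results

We first extend the $\alpha/\beta$ bound to adaptive adversaries.

**Theorem 3.1 (In-service updates).** *In the adversarial model with in-service updates, $\mathbf E[T_{\text{SRPT-CUE}}]\le\mu\,\mathbf E[T_{\mathrm{SRPT}}]$.*

Our main result is that no uniform bound extends to updates of waiting jobs.

**Theorem 3.2 (Lower bound).** *For every $\mu>1$ there is $\gamma(\mu)>0$ with the following property. For every $\rho\in(0,1)$, there are a bounded size distribution with load $\rho$, two predictors, and a timetable under which every estimate-respecting policy has*
$$\mathbf E[T]\ge\tfrac1{1080}\,(1-\rho)^{-\gamma(\mu)}\,\mathbf E[T_{\mathrm{SRPT}}].$$
*As $\varepsilon\to0$, one can take $\gamma(\mu)=(\frac12-o(1))\,\varepsilon/\ln(1/\varepsilon)$.*

The ratio is unbounded even for exponential sizes.

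**Theorem 3.3 (The M/M/1).** *Let $S$ be exponential with mean 1. For every $\mu>1$ there are two predictors and $c>0$ such that, for every $\rho$ close enough to 1, some timetable gives every estimate-respecting policy $\mathbf E[T]\ge c/(1-\rho)$.*

This is the order attained by First-Come-First-Served, whereas SRPT attains $\Theta\big(1/((1-\rho)L)\big)$ [3].

Finally, we bound the loss from above.

**Theorem 3.4 (Upper bound).** *Consider SRPT-CUE in the adversarial model.*

*(a) If $\varepsilon\le10^{-3}$, its approximation ratio is at most $60\,(1-\rho)^{-\varepsilon/(2\ln(1/(100\varepsilon)))}$.*

*(b) For every $\mu>1$, its approximation ratio is at most $10\mu^2(1-\rho)^{-20\mu^6\ln(4\mu^8)}$.*

### 3.1 Discussion of Our Results

Theorems 3.2 and 3.4 show that the worst-case ratio of SRPT-CUE is polynomial in $1/(1-\rho)$ for every $\mu>1$. The two exponents agree to leading order as $\varepsilon\to0$. They also tell us how accurate refreshed estimates must be: as $\rho\to1$, the worst-case ratio stays bounded if and only if $\varepsilon=O((\ln L)/L)$.

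The loss in Theorem 3.2 comes from rescoring the queue. Either predictor alone satisfies all the hypotheses of [11]. If we follow the same timetable but let each job keep the estimate it had on arrival, SRPT-SE has ratio at most $\mu$ by Theorem 3.1.

For the same reason, the lower bound does not apply to all policies, since a scheduler may ignore new estimates. It is also a worst-case statement. The timetable depends on the load, and for small $\varepsilon$ the ratio becomes large only at extremely high load.

## 4 Proof Overview

This section is informal, and the proofs do not rely on it.

### 4.1 Moving Work into Small Jobs

Group jobs into classes whose sizes grow by a factor just below $\mu$. One predictor reverses the order of classes $(1,2),(3,4),\dots$, and the other reverses $(2,3),(4,5),\dots$. Give class $j$ load about $q^{j-1}$, where $q$ is small.

A backlog collects in the classes that are not being served. If class $j+1$ has priority over class $j$, a backlog $v$ moves *down* into classes $\le j$ in time about $v/q^{j-1}$. Under any policy, it needs time about $v/q^{j}$ to move back *up*. So we can keep the backlog in classes $\le j$ by reversing this pair for a small fraction of the time. During the remaining time, we apply the same procedure one class lower.

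Reversing for a fraction $\sqrt q$ of the time lets a fraction $\sqrt q$ of the backlog escape between reversals. Each class therefore multiplies the mean number of jobs by $e^{\varepsilon-O(\sqrt q)}$. We take $q$ slightly below $\varepsilon^2$, which leaves room for about $L/(2\ln(1/\varepsilon))$ classes.

### 4.2 Showing That Nothing Is Worse

Under SRPT-CUE, work below a size threshold $r$ can build up in two ways. One is the transfer just described. A piecewise quadratic potential shows that its $\sqrt q$ loss is unavoidable. The other is effort splitting, which we charge to pairs of jobs of similar remaining size.

We then integrate over $r$, skipping the thresholds at which $q$ is of order $\varepsilon^2$ or less. The skipped set has logarithmic length at most about $\varepsilon L/(2\ln(1/\varepsilon))$, which gives the same exponent.

## 5 Background on M/G/1 Scheduling Theory

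Let $W(r)$ be the total remaining size of the jobs whose remaining size is at most $r$, and let $w(r)=\langle W(r)\rangle$. The measure $dw(y)/y$ counts the average number of jobs of remaining size $y$. This gives the work integral [10]:
$$\langle N\rangle=\int\frac{dw(y)}y=\int_0^\infty\frac{w(r)}{r^2}\,dr.\tag{1}$$

**Proposition 5.1.** *Let $N^*=\lambda\mathbf E[T_{\mathrm{SRPT}}]$ and $w^*(r)=\lambda\mathbf E[\min\{S,r\}^2]/(2\sigma(r))$. Then*
$$N^*=\int_0^\infty\frac{w^*(r)}{r^2}\,dr\qquad\text{and}\qquad N^*\ge L.$$

The equality is the Schrage–Miller formula [9] after integration by parts. The inequality is [13, Theorem 5.8].

Since $\sigma$ decreases from $1$ to $1-\rho$, Frullani's integral gives
$$\int_0^\infty\ln\frac{\sigma(r)}{\sigma(cr)}\,\frac{dr}r=L\ln c\qquad(c\ge1).\tag{2}$$

We also use the fact that a nonnegative potential starting at $0$ has nonnegative expected change over $[0,\tau]$. The adversary cannot see future arrivals, so we may replace the jumps at arrivals by their Poisson rates. Our potentials are at most quadratic in the number of arrivals, so all expectations are finite.

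## 6 In-Service Updates

*Proof of Theorem 3.1.* Rescale the estimates so that a job of remaining size $x_i$ has an estimate in $[x_i,\mu x_i]$. Fix $r>0$. Call a pair of jobs *low* if both estimates are at most $r$, and let
$$\Phi=\frac12\sum_i\min\{x_i,r\}^2+\sum_{\text{low pairs }\{i,j\}}x_ix_j .$$
Call a job *active* if it is waiting with estimate at most $r$, or is in service with remaining size at most $r$. Let $Y$ be the total remaining size of the active jobs. Then $Y\ge W(r/\mu)$. The potential changes in three ways.

- *Updates* create no low pairs. If the job in service has estimate above $r$, then so does every other job, and their estimates are fixed.
- *Service* decreases $\Phi$ at rate $Y$. If a waiting job is active, then the job in service has estimate at most $r$, so it is active and forms a low pair with every other active job. Otherwise only the first sum changes, again at rate $Y$.
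- *An arrival* of size $s$ adds at most $\frac12\min\{s,r\}^2+sY\,\mathbf 1(s\le r)$.

Hence $\sigma(r)\langle Y\rangle\le\frac\lambda2\mathbf E[\min\{S,r\}^2]$, which gives $w(r/\mu)\le w^*(r)$. By (1) and Proposition 5.1, $\langle N\rangle\le\mu N^*$. ∎

## 7 Lower Bounds with Two Predictors

Fix $b>1$. For $j\in\mathbb Z$, *class $j$* consists of the jobs with original size in $(b^{j-1},b^j]$. Let $\sigma_j=\sigma(b^j)$, and let $Q_j(t)$ be the total remaining size of the jobs in classes $\le j$.

### 7.1 The Predictors and the Timetable

Suppose there is $b'<\mu$ such that, for all $j$, every class $j$ job has size at least $b^{j+1}/b'$. Let $\kappa=\mu/b'>1$. For each $j\equiv k\pmod2$, predictor $k$ draws estimates uniformly from
$$\beta b^{j+1}\cdot(1,\sqrt\kappa)\ \text{ for class }j+1,\qquad \beta b^{j+1}\cdot(\sqrt\kappa,\kappa)\ \text{ for class }j .$$
Both classes have sizes in $[b^{j+1}/b',b^{j+1}]$, so the predictors satisfy Definition 2.1. Under predictor $j\bmod 2$, an estimate-respecting policy starts a class $j$ job only when class $j+1$ is empty. This is the only property of the policy that we use.

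**Proposition 7.1.** *Let $J<K$ be integers, and let $\delta_j\in(0,\frac1{20}]$ for $J\le j<K$. Define $v_K=1/(40\sigma_K)$ and $v_j=(1-5\delta_j)v_{j+1}$. Suppose that*

1. *$\lambda\mathbf E[S^2]\le2$ and $\mathbf E[S\mid S\le b^K]\ge\frac12$;*
2. *$\sigma_j\le\delta_j^2\sigma_{j-1}$ for $J\le j<K$;*
3. *$\sum_{j=J}^{K-1}\big(\delta_j^3\sigma_{j-1}v_{j+1}\big)^{-1}\le\frac1{150}$.*

*Then there is a timetable for the predictors above under which every estimate-respecting policy has*
$$\liminf_{\tau\to\infty}\,\langle N\rangle\ge\frac{\exp(-7\sum_j\delta_j)}{160\,\sigma_K\,b^J}.$$

We define the timetable recursively. Let $d_j=2v_{j+1}/\sigma_{j-1}$. A *$j$-cycle* begins with a *refill*, an interval of length $d_j$ during which we use predictor $j\bmod2$. It continues as follows.

- If $j=J$, it keeps the same predictor for a further time $d_J/\delta_J$.
- If $j>J$, it runs the smallest number of $(j-1)$-cycles whose total length is at least $d_j/\delta_j$.

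The timetable repeats the $(K-1)$-cycle forever.

The length $\ell_j$ of a $j$-cycle satisfies
$$\ell_j\le\frac{3d_j}{2\delta_j}=\frac{3v_{j+1}}{\delta_j\sigma_{j-1}},\qquad\text{and hence}\qquad\sigma_j\ell_j\le3\delta_jv_{j+1}.\tag{3}$$
This is clear for $j=J$. For $j>J$, condition 2 gives $d_{j-1}\le\delta_{j-1}^2d_j$. By induction $\ell_{j-1}\le d_j$, so $\ell_j\le2d_j+d_j/\delta_j$, which implies (3).

### 7.2 Analysis of the Timetable

Within a given $j$-cycle, let $A_i(t)$ be the work of classes $\le i$ that has arrived since the cycle began, minus its mean. Call the cycle *calm* if $|A_i(t)|\le\delta_jv_{j+1}$ throughout it for each $i\in\{j-1,j,j+1\}$.

Each $A_i$ is a martingale whose final variance is at most $2\ell_j$. By Kolmogorov's inequality and (3),
$$\mathbf P[\text{the cycle is not calm}]\le\frac{6\ell_j}{\delta_j^2v_{j+1}^2}\le\frac{18}{\delta_j^3\sigma_{j-1}v_{j+1}}.\tag{4}$$
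Because the server has unit speed, any two times $t'\le t$ in the cycle satisfy
$$Q_i(t)\ge Q_i(t')-\sigma_i(t-t')+A_i(t)-A_i(t').\tag{5}$$

**Lemma 7.2.** *If a $j$-cycle is calm and $Q_{j+1}\ge v_{j+1}$ throughout it, then $Q_j\ge v_j$ from the end of its refill to the end of the cycle.*

*Proof.* We first find a time $t'$, no later than the end of the refill, with $Q_j(t')\ge v_{j+1}$.

If a class $j$ job is started during the refill, let $t'$ be its starting time. Class $j+1$ is then empty, so $Q_j(t')=Q_{j+1}(t')\ge v_{j+1}$.

Otherwise let $t'$ be the end of the refill. Every class $j$ job that arrived during the refill is untouched, so
$$Q_j(t')\ge(\sigma_{j-1}-\sigma_j)d_j-2\delta_jv_{j+1}\ge(2-2\delta_j^2-2\delta_j)v_{j+1}\ge v_{j+1}.$$

In both cases, (3) and (5) give $Q_j(t)\ge(1-3\delta_j-2\delta_j)v_{j+1}=v_j$ for every later $t$ in the cycle. ∎

*Proof of Proposition 7.1.* Under any policy, $Q_K$ is at least the workload of a nonidling M/G/1 fed only by classes $\le K$. By the Pollaczek–Khinchine formula, that workload converges in distribution to a sum of a geometric number of independent terms. There are at least $n$ terms with probability $(1-\sigma_K)^n$. By condition 1, each term has density at most 2, so it stochastically dominates a uniform variable on $(0,\frac12)$.

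Take $n=\lfloor1/(4\sigma_K)\rfloor$. Since $\sigma_K\le\frac1{400}$, we have $n/4\ge2v_K$. The limiting workload is therefore at least $2v_K$ with probability at least $\frac34\cdot\frac12=\frac38$.

Call a time *deep* if it lies in no refill. A deep time $t$ lies in one $j$-cycle for each $J\le j<K$, and these cycles are deterministic. Suppose that they are all calm and that $Q_K\ge2v_K$ when the $(K-1)$-cycle begins. By (4) and condition 3, this has probability at least $\frac38-\frac{18}{150}-o(1)$, which exceeds $\frac14$ for large $t$.

On this event, (3) and (5) give $Q_K\ge v_K$ throughout the $(K-1)$-cycle. Applying Lemma 7.2 for $j=K-1,\dots,J$ in turn yields $Q_J(t)\ge v_J$. Hence $N(t)\ge v_J/b^J$.

The fraction of times that are deep is at least $\prod_j(1+\delta_j)^{-1}$. Therefore
$$\liminf_{\tau\to\infty}\,\langle N\rangle\ge\frac{v_K}{4b^J}\prod_j\frac{1-5\delta_j}{1+\delta_j}.$$
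Each factor is at least $e^{-7\delta_j}$, because $\delta_j\le\frac1{20}$. ∎

### 7.3 Choosing the Size Distribution

*Proof of Theorem 3.2.* Choose $1<b<\min\{\mu,\frac32\}$ and $0<\delta\le10^{-4}$ with $7\delta<\ln b$. Set
$$\gamma=\frac{\ln b-7\delta}{2\ln(1/\delta)},\qquad K=\Big\lfloor\frac{L}{2\ln(1/\delta)}\Big\rfloor .$$
For small $\varepsilon$, the choices $\ln b=\varepsilon(1-\varepsilon)$ and $\delta=\varepsilon/\ln(1/\varepsilon)$ give the stated asymptotics for $\gamma$.

We have $(1-\rho)^{-\gamma}\le(be^{-7\delta})^{K+1}$. If $K\le1$, the claim thus follows from the optimality of SRPT, so assume $K\ge2$.

Pick $b'\in(b,\min\{\mu,b^2\})$. We use classes $1,\dots,K$, with class $j$ sizes uniform on $[b^{j+1}/b',b^j]$. Choose their arrival rates so that
$$\sigma_j=\delta^{2j}\quad(0\le j<K),\qquad\sigma_K=1-\rho\le\delta^{2K}.$$

We apply Proposition 7.1 with $J=1$ and $\delta_j=\delta$. Condition 1 holds because all sizes exceed 1 and $\lambda\mathbf E[S^2]\le\sum_{j\ge1}\delta^{2j-2}b^j\le2$. Condition 2 holds with equality. The sum in condition 3 is at most
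$$40\delta\sum_{j=1}^{K-1}\Big(\frac{\delta^2}{1-5\delta}\Big)^{K-1-j}\le41\delta<\frac1{150}.$$
Thus $\lambda\mathbf E[T]\ge e^{-7\delta(K-1)}/(160\,\sigma_Kb)$.

For SRPT, we have $w^*(r)\le r^2/2$ when $r\le1$, and $w^*(r)\le1/\sigma(r)$ for all $r$. Splitting the integral in Proposition 5.1 at $1,b,\dots,b^{K-1}$ gives
$$N^*\le\frac12+\sum_{j=1}^K\frac1{\sigma_jb^{j-1}}\le\frac2{\sigma_Kb^{K-1}},$$
since each term is at least twice the previous one. The approximation ratio is therefore at least
$$\frac{(be^{-7\delta})^{K-1}}{320\,b}\ge\frac{(1-\rho)^{-\gamma}}{320\,b^3}\ge\frac{(1-\rho)^{-\gamma}}{1080}.\qquad∎$$

*Proof of Theorem 3.3.* Choose $b>1$ with $b'=b^2<\mu$. Here $\lambda=\rho$ and $\sigma_j=1-\rho+\rho m_j$, where $m_j=(1+b^j)e^{-b^j}$.

The ratio $m_j/m_{j-1}$ decays doubly exponentially. So we can fix $J\ge1$, depending only on $b$, such that $2m_j/m_{j-1}\le j^{-8}$ for $j\ge J$ and $\sum_{j\ge J}j^{-2}\le1/12000$. Let $\delta_j=j^{-2}$, and let $K$ be the least index with $m_K\le1-\rho$.

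For $\rho$ close to 1, we have $K>J$ and condition 1 holds. For $j<K$ we have $m_j\le\sigma_j\le2m_j$. Hence $\sigma_j/\sigma_{j-1}\le j^{-8}$ for $J\le j<K$, which gives condition 2. Since $v_{j+1}\ge v_K/2$, the $j$th term in condition 3 is at most $80j^6\sigma_K/\sigma_{j-1}\le80j^{-2}$, so that condition also holds.

The theorem now follows from Proposition 7.1 and $\sigma_K\le2(1-\rho)$. ∎

**Remark 7.3.** Consecutive switches of predictor are at least $d_J$ apart, and $d_J\to\infty$ as $\rho\to1$ in both constructions. So the lower bounds persist even though refreshes become arbitrarily rare.

## 8 Upper Bound for SRPT-CUE

The only property of the estimates that we use is that *the job in service has remaining size at most $\mu$ times that of any other job*. Define
$$p(r)=1-\frac{\sigma(\mu r)}{\sigma(r/\mu)},\qquad\theta(r)=\sqrt{\frac{\sigma(r)}{\sigma(r/\mu)}}.$$
The quantity $\theta(r)$ plays the role of $\sqrt q$ in Section 4.

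### 8.1 Work Below One Threshold

**Lemma 8.1.** *For every horizon and every $r>0$,*
$$
\begin{aligned}
w(r)\le{}&\mu^2w^*(r)+\frac{p(r)}{\theta(r)}\Big(2w(\mu r)-2w(r/\mu)+\mu r\Big)\\
&+\mu^6\int_{(r,\infty)}p(y)\min\Big\{1,\frac{\sigma(y/\mu)}{\sigma(r)}\Big\}\frac{r^2}{y^2}\,dw(y).
\end{aligned}
$$

*Proof.* Write $\theta=\theta(r)$ and
$$X=W(r/\mu),\qquad V=W(r),\qquad M=V-X,\qquad U=W(\mu r)-V.$$
We use the potential $\Phi=\frac12V^2+G$, where
$$G=\min\{UV,G_0\},\qquad G_0=UM+\frac{\max\{U-\theta M,0\}^2}{2\theta}.$$
Note that $\partial_UG_0=\max\{M,U/\theta\}$ and $\partial_MG_0=\min\{U,\theta M\}$. Note also that $G=UV$ whenever $X=0$.

*Service.* Let $x$ be the remaining size of the job in service.

- If $x\le r$, then $\frac12V^2$ falls at rate $V$ and $G$ does not rise. If moreover $UV<G_0$, then $G$ falls at rate $U$.
- If $x>r$, then $X=0$, so $G=UV$. Either $V=0$, or $x\le\mu r$ and $U$ falls at rate 1. In both cases $\Phi$ falls at rate $V$.

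*Crossings.* The potential can also jump when $x$ reaches a threshold.

- At $r/\mu$, the value $M$ drops while $U$ and $V$ are unchanged, so $\Phi$ does not rise.
- At $\mu r$, we have $V=0$, so $\Phi=0$ before and after.
- At $r$, we have $X=0$, and $(U,V)$ becomes $(U',V+r)$ with $U'=U-r$. So $\Phi$ rises by $\frac12r^2+rU'$.

*Arrivals.* These increase $\frac12V^2$ at mean rate $(1-\sigma(r))V+\frac\lambda2\mathbf E[S^2\mathbf 1(S\le r)]$. To bound their effect on $G$, let $\rho_+=\sigma(r)-\sigma(\mu r)$ and $\rho_-=\sigma(r/\mu)-\sigma(r)$, and set
$$D=\rho_+\Big(M+\frac U\theta+\frac{\mu r}{2\theta}\Big)+\rho_-\,\theta\Big(M+\frac r2\Big).$$

- If $G_0\le UV$, then $G$ rises by no more than $G_0$ does. By the formulas for the derivatives of $G_0$, the mean rate is at most $D$.
- If $UV<G_0$, then $UX<U^2/(2\theta)$, so $V\le M+U/\theta$. Now $G$ rises by no more than $UV$ does, so the mean rate is at most $\rho_+V+U\le D+U$. When $x\le r$, service cancels the term $U$.

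Altogether, apart from crossings of $r$, the potential has drift at most
$$-\sigma(r)V+\tfrac\lambda2\mathbf E[S^2\mathbf 1(S\le r)]+D+U\,\mathbf 1(x>r).\tag{6}$$
Since $\rho_+\le p(r)\sigma(r)$ and $\rho_-\theta^2\le p(r)\sigma(r)$, we have
$$\frac{D}{\sigma(r)}\le\frac{p(r)}\theta\big(2(M+U)+\mu r\big).\tag{7}$$

It remains to account for $U\,\mathbf 1(x>r)$ and the jumps $\frac12r^2+rU'$. We charge these to single jobs and to pairs of jobs.

*Single jobs.* A job of size above $r$ pays $\frac12r^2$ for its crossing. It also pays for its own contribution to $U$ while it is in service, which totals at most $\frac12(\mu^2-1)r^2$. These charges and the second term of (6) have total rate at most $\mu^2\sigma(r)w^*(r)$.

*Pairs.* Every remaining contribution involves the job in service, with $x>r$, and another job with remaining size in $(r,\mu r]$. For a crossing, we take the state just before it. We charge the contribution to this pair.

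Such a pair is *close*, meaning that both remaining sizes exceed $r$ and they are within a factor $\mu$ of each other. In particular $x\le\mu^2r$. Each member is therefore served in this situation for time at most $(\mu^2-1)r$, at cost rate at most $\mu r$. The pair also pays for at most one crossing, at cost at most $\mu r^2$. Its total charge is at most $\mu(2\mu^2-1)r^2\le\mu^5r^2$.

If two remaining sizes differ by a factor above $\mu$, the larger job cannot be served until the smaller one leaves. So a pair that is ever close was already close when its second member arrived. A job of remaining size $y>r$ forms close pairs with new arrivals at rate
$$\lambda\,\mathbf P\big[\max\{r,y/\mu\}\le S\le\mu y\big]\le\frac\mu y\,p(y)\,\sigma(\max\{r,y/\mu\}).$$
Integrating against $dw(y)/y$ and multiplying by $\mu^5r^2$ bounds the average rate of pair charges.

Finally, average (6) and the crossing jumps over $[0,\tau]$, divide by $\sigma(r)$, and apply (7). ∎

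### 8.2 Combining the Thresholds

Let $B\subset(0,\infty)$ be a set of thresholds to skip, with $\Gamma=\int_Bdr/r<\infty$. Define
$$g(r)=r\exp\Big(-\int_{B\cap(0,r)}\frac{dy}y\Big).$$
Then
$$\frac{dg}g=\mathbf 1(r\notin B)\frac{dr}r,\qquad e^{-\Gamma}r\le g(r)\le r,\qquad\frac ry\le\frac{g(r)}{g(y)}\le1\quad(r\le y).\tag{8}$$
Let $I=\int dw(y)/g(y)$. By (1), $\langle N\rangle\le I\le e^\Gamma\langle N\rangle$. Thus $I$ is finite, and it suffices to bound it independently of the horizon.

We integrate Lemma 8.1 against a measure $\eta(dr)=h(r)\,dg(r)/g(r)^2$, where $1\le h\le\bar h$ for a constant $\bar h$. This measure vanishes on $B$. By (8),
$$\eta(dr)\le\bar h\,e^\Gamma\frac{dr}{r^2},\qquad\eta([y/\mu,\mu y])\le\frac{\bar h\,(\mu-1/\mu)}{g(y)}.$$
By (2) and $1-u\le\ln(1/u)$, we also have $\int p(r)\,dr/r\le2\varepsilon L\le2\varepsilon N^*$.

Suppose that $p\le\bar p$ and $\theta\ge\theta_0$ outside $B$. Exchanging the order of integration gives
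$$\int(H-F)\,dw\le\frac{2\bar h\bar p\,(\mu-1/\mu)}{\theta_0}\,I+\bar h\Big(\mu^2+\frac{2\mu\varepsilon}{\theta_0}\Big)e^\Gamma N^*,\tag{9}$$
where
$$H(y)=\eta([y,\infty)),\qquad F(y)=\mu^6p(y)\int_0^y\min\Big\{1,\frac{\sigma(y/\mu)}{\sigma(r)}\Big\}\frac{r^2}{y^2}\,\eta(dr).$$

*Proof of Theorem 3.4(a).* Let $\theta_0=100\varepsilon$ and $B=\{r:\theta(r)<\theta_0\}$. By (2),
$$\Gamma\le\frac{\varepsilon L}{2\ln(1/(100\varepsilon))}.$$
The choice $h=1$ leaves no gap between $H$ and $F$ where $\sigma$ drops sharply. We therefore add weight just after each drop:
$$h(r)=1+\frac{\sigma(r)}{g(r)}\int_0^rg(u)\,d\Big(\frac1{\sigma(u)}\Big)\in[1,2].$$

We first bound $H$. For $r\ge\mu y$, keeping only $u\ge y/\mu$ shows that $h(r)\ge1+p(y)g(y/\mu)/g(r)$. Hence
$$H(y)\ge\frac1{g(y)}+\frac{p(y)\,g(y/\mu)}{2g(\mu y)^2}\ge\frac1{g(y)}\Big(1+\frac{p(y)}{2\mu^3}\Big).$$

We next bound $F$. Let $y'=y/\mu$. By (8),
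$$F(y)\le\frac{\mu^6p(y)}{g(y)^2}\Big(\sigma(y')\int_0^{y'}\frac h\sigma\,dg+\int_{y'}^yh\,dg\Big).$$
The second integral is at most $2\varepsilon g(y)$. For the first, we exchange the order of integration and use $u\ln(1/u)\le1/e$:
$$\sigma(y')\int_0^{y'}\frac h\sigma\,dg\le g(y')+\sigma(y')\int_0^{y'}g(u)\ln\frac{g(y')}{g(u)}\,d\Big(\frac1{\sigma(u)}\Big)\le\Big(1+\frac1e\Big)g(y).$$

Since $0\le p\le1$ and $\varepsilon\le10^{-3}$, we obtain
$$g(y)\big(H(y)-F(y)\big)\ge1+\frac1{2\mu^3}-\mu^6\Big(1+\frac1e+2\varepsilon\Big)\ge0.12.$$
With $\bar h=2$ and $\bar p=1$, inequality (9) becomes $0.12\,I\le0.081\,I+2.05\,e^\Gamma N^*$. Thus $I\le60\,e^\Gamma N^*$. ∎

*Proof of Theorem 3.4(b).* Let $h=\bar h=1$, $\bar p=1/(20\mu^6)$, $\theta_0=\frac12$, and
$$B=\{r:\sigma(4\mu^7r)<(1-\bar p)\,\sigma(r/\mu)\}.$$
By (2), $\Gamma\le20\mu^6\ln(4\mu^8)\,L$.

If $r\notin B$, then $\theta(r)\ge\theta_0$, and $p(y)\le\bar p$ for all $y\in[r,4\mu^6r]$. Splitting the integral in $F$ at $y/(4\mu^6)$ and using (8) gives
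$$F(y)\le\frac{\mu^6\bar p}{g(y)}+\frac{\mu^6}{g(y)}\int_0^{y/(4\mu^6)}\frac{dr}y=\frac{0.3}{g(y)}.$$
Here $H=1/g$, so (9) yields $0.7\,I\le0.2\,I+5\mu^2e^\Gamma N^*$. Thus $I\le10\mu^2e^\Gamma N^*$. ∎

## 9 Conclusion

Uniform bounds for SRPT with estimates depend on which jobs are re-estimated as well as on accuracy. SRPT-CUE keeps ratio $\alpha/\beta$ against an adaptive adversary that updates the job in service. If waiting jobs are also updated, any fixed error permits a loss polynomial in $1/(1-\rho)$ for every estimate-respecting policy. This gives a worst-case reason to leave waiting jobs' estimates alone when a predictor is replaced by an equally accurate one.

Two questions remain open. Our exponents match only as $\alpha/\beta\to1$, and we do not know the correct exponent for large errors. In addition, our timetable uses many time scales. We do not know whether refreshing on a single time scale, such as by drawing an independent predictor at fixed intervals, can also make the ratio unbounded.

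## References

1. Y. Azar, S. Leonardi, and N. Touitou. Flow time scheduling with uncertain processing time. *STOC*, 2021.
2. Y. Azar, S. Leonardi, and N. Touitou. Distortion-oblivious algorithms for minimizing flow time. *SODA*, 2022.
3. N. Bansal. On the average sojourn time under M/M/1/SRPT. *Operations Research Letters* 33, 2005.
4. D. Bertsimas, I. Paschalidis, and J. Tsitsiklis. Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance. *Annals of Applied Probability* 4, 1994.
5. A. Gupta, H. Kaplan, A. Lindermayr, J. Schlöter, and S. Yingchareonthawornchai. Better late than never: Online flow time scheduling with online estimates. arXiv:2609.07402, 2026.
6. G. Harmer and D. Abbott. Losing strategies can win by Parrondo's paradox. *Nature* 402, 1999.
7. M. Mitzenmacher and R. Shahout. Queueing, predictions, and LLMs: Challenges and open problems. arXiv:2503.07545, 2025.
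8. L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research* 16, 1968.
9. L. Schrage and L. Miller. The queue M/G/1 with the shortest remaining processing time discipline. *Operations Research* 14, 1966.
10. Z. Scully, I. Grosof, and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *POMACS* 4, 2020.
11. Z. Scully, I. Grosof, and M. Mitzenmacher. Uniform bounds for scheduling with job size estimates. *ITCS*, 2022. arXiv:2110.00633.
12. Z. Scully and M. Harchol-Balter. SOAP bubbles: Robust scheduling under adversarial noise. *Allerton*, 2018.
13. A. Wierman, M. Harchol-Balter, and T. Osogami. Nearly insensitive bounds on SMART scheduling. *SIGMETRICS*, 2005.
14. A. Wierman and M. Nuyens. Scheduling despite inexact job-size information. *SIGMETRICS*, 2008.
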